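\documentclass[11pt, a4paper, oneside]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[body={16cm, 24cm}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypo}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\PP}{\mathcal P_2(\R^d)}
\newcommand{\m}[1]{\mathsf m_2(#1)}
\newcommand{\adm}[2]{\mathcal A_{#1}(#2)}
\newcommand{\F}{\mathrm F}
\newcommand{\V}{\mathrm V}
\newcommand{\HF}{\mathcal H_{\F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\proj}{\mathrm{proj}}

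\title[A direct proof of the Lyapunov reachability criterion]{A direct proof of the Lyapunov reachability criterion for Lipschitz multiagent control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cavagnari and Quincampoix showed that a multiagent control system, driven by a Lipschitz set-valued map with convex compact values, can be steered asymptotically to the unique zero of a Lyapunov function on the Wasserstein space. The function is assumed to be Lipschitz on bounded sets and to satisfy one of three compactness conditions. Their argument goes through an optimal control problem and a comparison principle for viscosity solutions. We give a short proof of the same theorem, with the same exponent of decay, which needs neither. The trajectory is built by the classical aiming method, from a one-step estimate for the Moreau--Yosida envelope of the Lyapunov function.
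\end{abstract}

\maketitle

\section{Introduction}

A large crowd of indistinguishable agents in $\R^d$ can be described at time $t$ by an element $\mu_t$ of the space $\PP$ of probability measures with finite second moment. Its controlled motion has two levels.

\emph{- Microscopic level.} An agent located at $x$ picks a velocity in a set $\F(x,\mu_t)\subset\R^d$, which takes the rest of the crowd into account.

\emph{- Macroscopic level.} The crowd is transported by the resulting mean velocity:
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0,\qquad v_t(x)\in\F(x,\mu_t).
\end{equation}
The continuity equation is treated in \cite{AGS}, and control systems of this kind in \cite{JMQ20,JMQ23,CLOS}.

\medskip

We are concerned with steering every initial measure to a target $\bar\nu$ as $t\to+\infty$. For a Lipschitz map $\F$ with nonempty convex compact values, Cavagnari and Quincampoix \cite{CQ} gave the following criterion. Let $\V\ge0$ be Lipschitz on bounded sets, vanish exactly at $\bar\nu$, and satisfy $\alpha\V+\HF(\nu,D\V)\le0$ in a viscosity sense, where $\alpha>0$ and $\HF$ is the Hamiltonian of \eqref{eq:CE}. Then $\bar\nu$ is asymptotically reachable, narrowly or in the Wasserstein metric, according to the compactness assumed on the sublevels of $\V$.

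The proof in \cite{CQ} compares $e^{\alpha t}\V$ with the value function of a Mayer problem. It uses the existence of optimal trajectories, dynamic programming, the regularity and the viscosity property of the value function, and a comparison principle proved by doubling the variables and applying Ekeland's principle. Several of these steps rest in turn on \cite{JMQ20}.

Our goal is to prove the criterion, restated as Theorem \ref{thm:main}, without any of these tools. Given the current state $\mu_0$, we take a minimizer $\nu$ of
\[
\V(\cdot)+\frac1{2\eps}W_2^2(\cdot,\mu_0).
\]
An optimal plan from $\nu$ to $\mu_0$ provides a subgradient of $\V$ at $\nu$, so the Lyapunov inequality provides a good velocity at $\nu$. Through the same plan, the agents of $\mu_0$ imitate this velocity for a time $h=\eps^2$. The minimum value is then at most $1-\alpha h$ times what it was, up to an error $O(\eps h)$, and we repeat.

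\medskip

This scheme is the extremal shift of Krasovskii and Subbotin \cite{KS}, in the form given to it for nonsmooth Lyapunov functions by Clarke, Ledyaev, Sontag and Subbotin \cite{CLSS}. In Wasserstein spaces the extremal shift has been applied to viability in \cite{AMQ}, and Moreau--Yosida envelopes to bounds on value functions in \cite{AV}. The work closest to ours is that of Volkov \cite{Vol}, who combines the two to construct stabilizing feedbacks. There all agents share one control, the Lyapunov inequality is imposed on measure-valued approximate subgradients, and Ekeland's principle replaces exact minimization. Bonnet and Frankowska \cite{BF} obtain exponential decay from a condition on directional derivatives, for velocity fields which are Lipschitz in space.

Two observations make the method short in the setting of \cite{CQ}. First, the compactness conditions, which enter \cite{CQ} only at the last step, already give an \emph{exact} minimizer $\nu$ and keep the construction in a bounded set. Thus no variational principle and no a priori moment estimate is needed. Second, Filippov's iteration \cite{Fil}, run on the optimal plan itself, makes each step an admissible trajectory. Thus there is no limit of time discretizations to take, and neither the superposition principle nor compactness of the set of trajectories is needed. Only textbook facts are quoted in the proof. The comparison principle of \cite{CQ} and its characterization of Lyapunov functions are separate results, which we neither use nor reprove.

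\medskip

Section \ref{sec:prel} fixes the setting. In Section \ref{sec:env} we recall Lyapunov functions and produce the subgradient. Section \ref{sec:reach} contains the one-step estimate and the proof of the theorem, and Section \ref{sec:appl} two remarks and an application. Filippov's iteration is carried out in Appendix \ref{app}.

\section{Preliminaries and settings}\label{sec:prel}

\subsection{The Wasserstein metric}

We write $\mathsf m_q(\nu):=(\int|x|^q\d\nu)^{1/q}\in[0,+\infty]$, and call a subset of $\PP$ \emph{bounded} if $\mathsf m_2$ is bounded on it. The set of couplings of $\nu$ and $\nu'$ is $\Gamma(\nu,\nu')$, and
\[
W_2(\nu,\nu'):=\min_{\sigma\in\Gamma(\nu,\nu')}\Delta_\sigma,\qquad \Delta_\sigma:=\Big(\int|y-x|^2\d\sigma(x,y)\Big)^{1/2}.
\]
The minimizers form the set $\Gamma_o(\nu,\nu')$ of optimal plans. Narrow convergence means convergence against bounded continuous functions; the narrow topology is metrizable. We use three standard facts, see \cite[Sections 5.1 and 7.1]{AGS} for the first two and \cite[Theorem 2.12]{Vil} for the third.
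\begin{itemize}
\item[(W1)] The sets $\{\mathsf m_2\le R\}$ are narrowly compact, and $W_2(\cdot,\nu)$ is narrowly lower semicontinuous.
\item[(W2)] Convergence in $W_2$ amounts to narrow convergence together with convergence of $\mathsf m_2$. A set on which $\mathsf m_{q}$ is bounded for some $q>2$ is relatively compact for $W_2$.
\item[(W3)] A coupling of two elements of $\PP$ is optimal if and only if it is concentrated on $\{(x,y):y\in\partial\psi(x)\}$ for some proper lower semicontinuous convex function $\psi$.
\end{itemize}

\subsection{Trajectories of the control system}

\begin{hypo}\label{hypo}
The map $\F:\R^d\times\PP\rightrightarrows\R^d$ has nonempty convex compact values, and there is $L>0$ such that, for all $(x,\nu)$ and $(x',\nu')$,
\[
\mathrm{dist}\big(v,\F(x',\nu')\big)\le L\big(|x-x'|+W_2(\nu,\nu')\big)\qquad\forall\,v\in\F(x,\nu).
\]
\end{hypo}

With $K_\F:=\max\{|v|:v\in\F(0,\delta_0)\}$, this gives
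\begin{equation}\label{eq:growth}
|v|\le K_\F+L|x|+L\,\m\nu\qquad\forall\,v\in\F(x,\nu).
\end{equation}
We denote by $\proj_{\F(x,\nu)}(z)$ the point of $\F(x,\nu)$ nearest to $z$. Since this point is unique and $\F$ is continuous with compact values, it depends continuously on $(z,x,\nu)$.

\begin{definition}[Admissible trajectories]
Let $I=[0,b]$ or $I=[0,+\infty)$. The set $\adm{I}{\mu_0}$ consists of the locally absolutely continuous curves $\mu=(\mu_t)_{t\in I}$ in $(\PP,W_2)$ which start at $\mu_0$ and solve $\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0$ in distributions, for some Borel field $v$ such that $v_t(x)\in\F(x,\mu_t)$ for a.e.\ $t$ and $\mu_t$-a.e.\ $x$.
\end{definition}

By \eqref{eq:growth}, such a field has $v_t\in L^2_{\mu_t}$ for a.e.\ $t$. Concatenations of admissible trajectories are admissible. The next lemma says that a velocity available at $\nu$ can be approximately followed from a nearby measure. Its proof is in Appendix \ref{app}.

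\begin{lemma}[Following a prescribed velocity]\label{lem:follow}
Assume Hypothesis \ref{hypo}. Let $\nu,\mu_0\in\PP$, $\pi\in\Gamma_o(\nu,\mu_0)$ and $0<h\le 1/(4L)$. Let $w$ be a Borel map with $w(x)\in\F(x,\nu)$ for all $x$. Then there is $\mu\in\adm{[0,h]}{\mu_0}$ such that, for all $t\in[0,h]$,
\begin{equation}\label{eq:follow}
W_2(\nu,\mu_t)\le\|y-x+t\,w(x)\|_{L^2_\pi}+4Lh\big(W_2(\nu,\mu_0)+h\|w\|_{L^2_\nu}\big).
\end{equation}
\end{lemma}

\section{Lyapunov functions and their envelopes}\label{sec:env}

\subsection{Subdifferentials and Lyapunov functions}

The following notions are those of \cite{CQ}. The Hamiltonian of the system is
\[
\HF(\nu,p):=\int\min_{v\in\F(x,\nu)}\langle p(x),v\rangle\d\nu(x),\qquad p\in L^2_\nu .
\]

\begin{definition}[Subdifferential]
Let $\V:\PP\to\R$, $\nu\in\PP$ and $\delta\ge0$. A field $p\in L^2_\nu$ belongs to $\partial^-_\delta\V(\nu)$ if
\begin{itemize}
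\item[(a)] $p=\lambda(T-\id)$ for some $\lambda>0$ and some map $T$ with $(\id,T)_\sharp\nu\in\Gamma_o(\nu,T_\sharp\nu)$;
\item[(b)] for all $\nu'\in\PP$ and $\sigma\in\Gamma(\nu,\nu')$,
\[
\V(\nu')-\V(\nu)\ge\int\langle p(x),z-x\rangle\d\sigma(x,z)-\delta\Delta_\sigma+o(\Delta_\sigma).
\]
\end{itemize}
\end{definition}

\begin{definition}[Lyapunov function]
Let $\alpha>0$. A map $\V:\PP\to[0,+\infty)$ is a \emph{Lyapunov function for $\F$ with rate $\alpha$} if it is $W_2$-Lipschitz on each set $\{\mathsf m_2\le R\}$ and
\begin{equation}\label{eq:lyap}
\alpha\V(\nu)+\HF(\nu,p)\le C(\nu)\,\delta\qquad\forall\,\nu\in\PP,\ \delta>0,\ p\in\partial^-_\delta\V(\nu),
\end{equation}
for some positive function $C$ which is bounded on bounded sets.
\end{definition}

In the terminology of \cite{CQ}, the rate is the function $\varphi(y)=\alpha y$.

\subsection{The Moreau--Yosida envelope}

Each case of Theorem \ref{thm:main} will be seen to imply that
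\begin{equation}\label{eq:K}\tag{K}
\text{every sublevel $\{\V\le a\}$ is bounded and narrowly compact.}
\end{equation}
For $\eps>0$ and $\mu_0\in\PP$ we set
\begin{equation}\label{eq:env}
\V_\eps(\mu_0):=\inf_{\nu\in\PP}\Big\{\V(\nu)+\frac1{2\eps}W_2^2(\nu,\mu_0)\Big\},
\end{equation}
so that $0\le\V_\eps\le\V$. The next lemma combines the usual first order condition for \eqref{eq:env} (cf.\ \cite[Chapter 10]{AGS} and \cite[Lemma 4.2]{Vol}) with the optimality of barycentric projections (cf.\ \cite[Lemma 4]{JMQ20}). We prove both.

\begin{lemma}\label{lem:sub}
Assume Hypothesis \ref{hypo}, and let $\V$ be a Lyapunov function for $\F$ with rate $\alpha$ satisfying \eqref{eq:K}. Then the infimum in \eqref{eq:env} is attained at some $\nu$. Let $\pi\in\Gamma_o(\nu,\mu_0)$, disintegrated as $\mathrm d\pi_x(y)\d\nu(x)$, and put
\[
T(x):=\int y\d\pi_x(y),\qquad p:=\frac{T-\id}{\eps}.
\]
Then $\HF(\nu,p)\le-\alpha\V(\nu)$.
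\end{lemma}

\begin{proof}
The infimum can be restricted to the narrowly compact set $\{\V\le\V(\mu_0)\}$. Both terms in \eqref{eq:env} are narrowly lower semicontinuous, by \eqref{eq:K} and (W1), so a minimizer $\nu$ exists.

We check that $p\in\partial_\delta^-\V(\nu)$ for every $\delta>0$. Jensen's inequality gives $T\in L^2_\nu$. Let $\psi$ be associated with $\pi$ by (W3). For $\nu$-a.e.\ $x$, the measure $\pi_x$ is concentrated on the closed convex set $\partial\psi(x)$, which therefore contains $T(x)$. By (W3) again, (a) holds.

Next let $\sigma\in\Gamma(\nu,\nu')$. Under the measure $\mathrm d\pi_x(y)\d\sigma(x,z)$, the pair $(z,y)$ couples $\nu'$ and $\mu_0$. Expanding $|(y-x)-(z-x)|^2$, we get
\[
W_2^2(\nu',\mu_0)\le W_2^2(\nu,\mu_0)-2\eps\int\langle p(x),z-x\rangle\d\sigma+\Delta_\sigma^2 .
\]
Hence, by minimality of $\nu$,
\[
\V(\nu')-\V(\nu)\ge\frac{W_2^2(\nu,\mu_0)-W_2^2(\nu',\mu_0)}{2\eps}\ge\int\langle p(x),z-x\rangle\d\sigma-\frac{\Delta_\sigma^2}{2\eps}.
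\]
This gives (b) for every $\delta>0$, and we let $\delta\to0$ in \eqref{eq:lyap}.
\end{proof}

\section{Reachability through Lyapunov functions}\label{sec:reach}

\subsection{Decay of the Lyapunov function}

\begin{lemma}[One step]\label{lem:step}
Assume Hypothesis \ref{hypo}, and let $\V$ be a Lyapunov function for $\F$ with rate $\alpha$ satisfying \eqref{eq:K}. For every $a>0$ there are $K,\eps_0>0$ with the following property. If $0<\eps\le\eps_0$, $h=\eps^2$ and $\V_\eps(\mu_0)\le a$, then some $\mu\in\adm{[0,h]}{\mu_0}$ satisfies
\begin{align}
\V_\eps(\mu_h)&\le(1-\alpha h)\V_\eps(\mu_0)+K\eps h,\label{eq:step1}\\
\V(\mu_t)&\le\V_\eps(\mu_0)+K\eps\qquad\forall\,t\in[0,h].\label{eq:step2}
\end{align}
\end{lemma}

\begin{proof}
Choose $R$ such that $\mathsf m_2\le R$ on $\{\V\le a\}$. Let $\ell$ be a Lipschitz constant of $\V$ on $\{\mathsf m_2\le R+1\}$, and set $M:=K_\F+2LR$. Below, $\eps$ is small; how small, and the constants in $O(\cdot)$, depend only on $a,\alpha,\ell,L,M$.

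Take $\nu,\pi,p$ from Lemma \ref{lem:sub}, with $p$ Borel, and put $D:=W_2(\nu,\mu_0)$. Since
\[
\V(\nu)+\frac{D^2}{2\eps}=\V_\eps(\mu_0)\le\min\{a,\V(\mu_0)\},
\]
we have $\m\nu\le R$ and $D\le\sqrt{2a\eps}\le1$. Therefore $D^2/(2\eps)\le\V(\mu_0)-\V(\nu)\le\ell D$, which gives
\begin{equation}\label{eq:D}
D\le2\ell\eps,\qquad \V_\eps(\mu_0)-2\ell^2\eps\le\V(\nu)\le\V_\eps(\mu_0).
\end{equation}

Let $w(x):=\proj_{\F(x,\nu)}(-p(x)/\eps)$. This Borel map minimizes $2\langle p(x),v\rangle+\eps|v|^2$ over $v\in\F(x,\nu)$. Compare it with a minimizer of $\langle p(x),v\rangle$, use \eqref{eq:growth} and integrate. With Lemma \ref{lem:sub}, this yields
\[
\int\big(2\langle p,w\rangle+\eps|w|^2\big)\d\nu\le2\HF(\nu,p)+\eps M^2\le-2\alpha\V(\nu)+\eps M^2 .
\]
Since $\int(y-x)\d\pi_x(y)=\eps p(x)$ and $h=\eps^2$, we obtain
\begin{equation}\label{eq:aim}
\|y-x+h\,w(x)\|^2_{L^2_\pi}=D^2+\eps h\int\big(2\langle p,w\rangle+\eps|w|^2\big)\d\nu\le D^2-2\alpha\eps h\V(\nu)+M^2\eps^4.
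\end{equation}

Let $\mu$ be given by Lemma \ref{lem:follow}. By \eqref{eq:D} and $\|w\|_{L^2_\nu}\le M$, the two terms on the right of \eqref{eq:follow} are $O(\eps)$ and $O(\eps^3)$ respectively. In particular $W_2(\nu,\mu_t)=O(\eps)$, so $\m{\mu_t}\le R+1$ and $\V(\mu_t)\le\V(\nu)+O(\eps)$. This proves \eqref{eq:step2}. Squaring \eqref{eq:follow} at $t=h$ and using \eqref{eq:aim}, we find
\[
\V_\eps(\mu_h)\le\V(\nu)+\frac{W_2^2(\nu,\mu_h)}{2\eps}\le\V(\nu)+\frac{D^2-2\alpha\eps h\V(\nu)+O(\eps^4)}{2\eps}=\V_\eps(\mu_0)-\alpha h\V(\nu)+O(\eps h).
\]
Together with \eqref{eq:D}, this proves \eqref{eq:step1}.
\end{proof}

\begin{proposition}\label{prop:decay}
Assume Hypothesis \ref{hypo}, and let $\V$ be a Lyapunov function for $\F$ with rate $\alpha$ satisfying \eqref{eq:K}. For every $\mu_0\in\PP$ and $\eta>0$ there is $\mu\in\adm{[0,+\infty)}{\mu_0}$ such that
\begin{equation}\label{eq:decay}
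e^{\alpha t}\V(\mu_t)\le\V(\mu_0)+\eta\qquad\forall\,t\ge0.
\end{equation}
\end{proposition}

\begin{proof}
We first work on $[0,1]$. Take $K,\eps_0$ from Lemma \ref{lem:step} with $a:=\V(\mu_0)+1$. Let $h=\eps^2=1/n$, where the integer $n$ is so large that $\eps\le\eps_0$, $\alpha h\le1$ and $K\eps\le\alpha a$. Then \eqref{eq:step1} preserves the condition $\V_\eps\le a$, so we can apply the lemma $n$ times in a row. The resulting $\mu\in\adm{[0,1]}{\mu_0}$ satisfies
\[
\V_\eps(\mu_{kh})\le(1-\alpha h)^k\V_\eps(\mu_0)+kK\eps h\le e^{-\alpha kh}\V(\mu_0)+K\eps,\qquad 0\le k\le n.
\]
Using \eqref{eq:step2} on each interval $[kh,(k+1)h]$, we deduce
\[
e^{\alpha t}\V(\mu_t)\le e^{\alpha h}\V(\mu_0)+2e^\alpha K\eps\qquad\forall\,t\in[0,1].
\]
For $n$ large, this gives \eqref{eq:decay} on $[0,1]$.

Now apply this result successively on $[j,j+1]$, $j=0,1,\dots$, starting from $\mu_j$ and with $2^{-j-1}e^{-\alpha j}\eta$ in place of $\eta$. On that interval $e^{\alpha t}\V(\mu_t)\le e^{\alpha j}\V(\mu_j)+2^{-j-1}\eta$, and the errors add up to at most $\eta$.
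\end{proof}

\subsection{Asymptotic reachability}

\begin{definition}
A measure $\bar\nu\in\PP$ is \emph{weakly} (respectively \emph{strongly}) \emph{asymptotically reachable} if, for every $\mu_0\in\PP$, some $\mu\in\adm{[0,+\infty)}{\mu_0}$ converges to $\bar\nu$ narrowly (respectively in $W_2$) as $t\to+\infty$.
\end{definition}

We can now prove the main theorem of \cite[Section 4]{CQ}.

\begin{theorem}[Asymptotic reachability]\label{thm:main}
Assume Hypothesis \ref{hypo}. Let $\bar\nu\in\PP$, and let $\V$ be a Lyapunov function for $\F$ with rate $\alpha>0$ such that $\{\V=0\}=\{\bar\nu\}$. Consider the conditions:
\begin{enumerate}
\item\label{c1} $\V$ is narrowly lower semicontinuous, and $\V(\nu_n)\to+\infty$ whenever $\m{\nu_n}\to+\infty$;
\item\label{c2} the sublevels of $\V$ are compact for $W_2$;
\item\label{c3} there is $q>2$ such that $\V(\nu_n)\to+\infty$ whenever $\mathsf m_{q}(\nu_n)\to+\infty$.
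\end{enumerate}
Under \eqref{c1}, the measure $\bar\nu$ is weakly asymptotically reachable. Under \eqref{c2} or \eqref{c3}, it is strongly asymptotically reachable. In each case, given $\eta>0$, the trajectory can be chosen to satisfy \eqref{eq:decay}.
\end{theorem}

\begin{proof}
Let $\tau$ be the narrow topology in case \eqref{c1}, and the $W_2$ topology in the other two cases. The sublevels of $\V$ are bounded and $\tau$-compact. Indeed, under \eqref{c1} they are bounded and narrowly closed, so (W1) applies. Under \eqref{c2} there is nothing to prove. Under \eqref{c3} they have bounded $\mathsf m_q$ and are $W_2$-closed by continuity of $\V$, so (W2) applies. In particular \eqref{eq:K} holds, and $\V$ is $\tau$-lower semicontinuous.

Let $\mu$ be given by Proposition \ref{prop:decay}. It stays in the $\tau$-compact set $\{\V\le\V(\mu_0)+\eta\}$, and $\V(\mu_t)\to0$. Every $\tau$-cluster point of $\mu_t$ as $t\to+\infty$ is thus a zero of $\V$, hence equals $\bar\nu$. By compactness, the whole trajectory converges to $\bar\nu$ for $\tau$.
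\end{proof}

\section{Remarks and an application}\label{sec:appl}

Nothing in this section is used in the proof of Theorem \ref{thm:main}.

\begin{remark}[Removing $\eta$]
The estimate in \cite{CQ} is \eqref{eq:decay} with $\eta=0$. It follows from Proposition \ref{prop:decay} and a compactness result also used there: under Hypothesis \ref{hypo}, every sequence in $\adm{[0,1]}{\mu_0}$ has a subsequence converging in $W_2$, uniformly in time, to an element of $\adm{[0,1]}{\mu_0}$ \cite[Corollary 1]{JMQ20}. Letting $\eta\to0$ gives a trajectory with $\V(\mu_t)\le e^{-\alpha t}\V(\mu_0)$ on $[0,1]$. Concatenating such trajectories gives the same bound for all $t\ge0$.
\end{remark}

\begin{remark}[The strong compactness conditions]
We have kept \eqref{c2} and \eqref{c3} as in \cite{CQ}, but a finite continuous $\V$ cannot satisfy them. Indeed, $\{\V\le1\}$ contains a closed ball of some radius $r>0$ around $\bar\nu$. For a unit vector $e$, the measures
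\[
\nu_n:=\Big(1-\frac1n\Big)\bar\nu+\frac1n\,(\id+r\sqrt n\,e)_\sharp\bar\nu
\]
lie in this ball and converge narrowly to $\bar\nu$, while $\mathsf m_2^2(\nu_n)\to\mathsf m_2^2(\bar\nu)+r^2$. By (W2), no subsequence converges in $W_2$. So \eqref{c2} fails, and so does \eqref{c3}, which implies it.
\end{remark}

Convergence in $W_2$ can nevertheless be read off from \eqref{eq:decay} when $\V$ controls the distance to the target, as in the following case.

\begin{corollary}
Assume Hypothesis \ref{hypo}, and suppose that $\V:=\frac12W_2^2(\cdot,\bar\nu)$ is a Lyapunov function for $\F$ with rate $\alpha$. Then for every $\mu_0\in\PP$ there is $\mu\in\adm{[0,+\infty)}{\mu_0}$ with $W_2(\mu_t,\bar\nu)=O(e^{-\alpha t/2})$. In particular, $\bar\nu$ is strongly asymptotically reachable.
\end{corollary}

\begin{proof}
Condition \eqref{c1} holds by (W1) and the inequality $W_2(\nu,\bar\nu)\ge\m\nu-\m{\bar\nu}$. The claim then follows from \eqref{eq:decay}.
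\end{proof}

\appendix

\section{Following a prescribed velocity}\label{app}

We use the successive projections of Filippov \cite{Fil}. Representing trajectories by random variables is also standard, see \cite{JMQ23,CLOS}. For a result of the same kind with Lipschitz velocity fields, see \cite[Theorem 3.1]{BF}.

\begin{proof}[Proof of Lemma \ref{lem:follow}]
Let $X,Y$ be the coordinates on the probability space $\Omega:=(\R^d\times\R^d,\pi)$, and let $\|\cdot\|$ be the norm of $L^2_\pi$. For $Z,Z'\in L^2_\pi$ we have $W_2(Z_\sharp\pi,Z'_\sharp\pi)\le\|Z-Z'\|$. Hence, by Hypothesis \ref{hypo}, for every random vector $\xi$,
\begin{equation}\label{eq:lift}
\xi\in\F(Z,Z_\sharp\pi)\ \text{ a.e.}\quad\Longrightarrow\quad\big\|\mathrm{dist}\big(\xi,\F(Z',Z'_\sharp\pi)\big)\big\|\le2L\|Z-Z'\|.
\end{equation}
Let $E$ be the space of square integrable $\R^d$-valued maps on $[0,h]\times\Omega$, for the probability measure $h^{-1}\mathrm dt\otimes\pi$. Starting from $u^0_t:=w(X)$, define
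\[
Y^n_t:=Y+\int_0^tu^n_s\d s,\qquad u^{n+1}_t:=\proj_{\F(Y^n_t,(Y^n_t)_\sharp\pi)}(u^n_t).
\]
These maps are jointly measurable, by continuity of the projection. Put $r:=W_2(\nu,\mu_0)+h\|w\|_{L^2_\nu}$. Since $u^0_t\in\F(X,\nu)$, \eqref{eq:lift} gives $\|u^1_t-u^0_t\|\le2L\|Y^0_t-X\|\le2Lr$. For $n\ge1$ it gives
\[
\|u^{n+1}_t-u^n_t\|\le2L\|Y^n_t-Y^{n-1}_t\|\le2Lh\,\|u^n-u^{n-1}\|_E\le\tfrac12\|u^n-u^{n-1}\|_E .
\]
So $u^n$ converges in $E$ to some $u$ with $\|u-u^0\|_E\le4Lr$. Set $Y_t:=Y+\int_0^tu_s\d s$ and $\mu_t:=(Y_t)_\sharp\pi$. Then
\[
W_2(\nu,\mu_t)\le\|Y_t-X\|\le\|Y^0_t-X\|+4Lhr,
\]
which is \eqref{eq:follow}. By \eqref{eq:lift}, the $L^2$ norm of $\mathrm{dist}(u_t,\F(Y_t,\mu_t))$ on $[0,h]\times\Omega$ is at most $\|u-u^{n+1}\|_E+2Lh\|u-u^n\|_E$, which tends to $0$. Thus $u_t\in\F(Y_t,\mu_t)$ almost everywhere.

It remains to see that $\mu$ is admissible. It is absolutely continuous, because $W_2(\mu_s,\mu_t)\le\int_s^t\|u_\theta\|\d\theta$ for $s\le t$. On $[0,h]\times\Omega$, write the conditional expectation of $u$ given the pair $(t,Y_t)$ as $v_t(Y_t)$, with $v$ Borel. For a.e.\ $t$ and $\mu_t$-a.e.\ $x$, the vector $v_t(x)$ is the mean of a probability measure on the convex compact set $\F(x,\mu_t)$, so it belongs to that set. Finally, for $\phi\in C^1_c(\R^d)$ the chain rule gives
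\[
\int\phi\d\mu_t-\int\phi\d\mu_0=\int_0^t\!\!\int_\Omega\langle\nabla\phi(Y_s),u_s\rangle\d\pi\d s=\int_0^t\!\!\int\langle\nabla\phi,v_s\rangle\d\mu_s\d s,
\]
which is the continuity equation.
\end{proof}

\end{document}
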